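\documentclass{amsart}
\usepackage{amssymb}
\newcommand{\T}{^{\mathsf{T}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Si}{\Sigma_{\mathrm{int}}}
\newcommand{\Se}{\Sigma_{\mathrm{ext}}}
\newcommand{\Res}{\mathcal{R}}
\newcommand{\Gr}{\mathcal{G}}
\newcommand{\Net}{\mathcal{N}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{problem}{Problem}
\newtheorem{example}{Example}

\begin{document}

\title[Near-optimal control from copies of the network]{Passive and reciprocal networks with losses: Near-optimal $H_2$ control from copies of the network}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The $H_2$ optimal controller of a lossless electrical network is one copy of that network, terminated in resistors. We determine how much of this survives when there are losses. We consider networks of resistors, inductors, capacitors and transformers that have no direct feedthrough, with noise and cost located at the driving points. We construct a controller from $k$ copies of the network, in which each terminal pair is coupled only to its own counterparts. The coupling depends only on $k$ and on a bound on the bandwidth. The controller is stabilising whenever the network is stabilisable. Its excess cost, per state and per unit of bandwidth, is $O(\log^2k/k)$ for networks of every size and topology, however lightly damped. No network-independent coupling of this form beats order $1/k$, so the rate is sharp up to the logarithms. Even controllers designed with full knowledge of the network must lose order $1/k^2$ in the worst case, if only $k$ signals may cross each link. With one type of reactive element, root-exponential convergence is attainable.
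\end{abstract}

\maketitle

\section{Introduction}

Must a good controller for a large network be more complicated than the network itself? For lossless networks it need not be. Pates \cite{Pat22} showed that the $H_2$ optimal controller of a network of inductors (L), capacitors (C) and transformers (T) is obtained by building the network a second time and attaching resistors to its driving points. The matrices of this controller may be dense. It nevertheless has the topology of the process, requires no design computation, and can be updated one component at a time. However, real networks also contain resistors (R). For general RLCT networks it is shown in \cite{Pat22} that the optimal controller inherits the signature symmetry of the process, but there is no corresponding statement about its topology.

The theory of distributed control does not fill this gap. Controllers that share the interconnection graph of the process can be sought through sufficient matrix inequality conditions \cite{LCD04}, but these give no bound on the distance from the centralised optimum. Such bounds come from the spatial decay of optimal gains, a theme that goes back to \cite{BPD02}. Shin et al.\ \cite{SLQWA23} proved that truncating the optimal state feedback incurs an exponentially small loss, for uniformly stabilisable and detectable systems on graphs of subexponential growth. Zhou and Matias \cite{ZM26} use exponential decay of the closed loop response to obtain size-independent bounds on the resources needed for a given LQR loss per node. Massei and Saluzzi \cite{MS24} show that Riccati solutions approximately inherit low rank off-diagonal blocks, at a rate set by the separation of certain numerical ranges from the imaginary axis. All of these estimates rest on some form of stability margin. Passive networks have no uniform margin, since they may contain resonances that are arbitrarily lightly damped and arbitrarily weakly coupled to the driving points.

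We show that passivity can take the place of a margin. Consider a stabilisable RLCT network with $n$ states, no direct feedthrough, and bandwidth at most $\nu$, in a sense made precise below. Let $J$ denote the squared $H_2$ norm in the output feedback problem of \cite{Pat22}, and $J^\star$ its minimum. We give a fixed rule for joining $k\geq3$ copies of the network, terminal by terminal, such that
\begin{equation}\label{eq:intro}
J-J^\star\leq C\,\nu n\,\frac{\log^2k}{k},
\end{equation}
where $C$ is an absolute constant. For lossless networks the rule returns the optimal controller. If there is a fixed density of driving points, whose mean coupling strength is a fixed fraction of the bandwidth, then \eqref{eq:intro} gives a cost within a factor $1+\varepsilon$ of the optimum with a number of copies that does not depend on the size of the network.

We also show that losses have an unavoidable price, even when there is only one resistor. Every rule with $k$ copies loses at least $c\,\nu n/k$ on some such network. If the controller may be designed freely, subject only to passing at most $k$ signals across each link of the process, the worst-case loss is still at least $c\,\nu n/k^2$. So no finite number of copies gives an exact analogue of the lossless result, and exponential rates in $k$ are impossible for this class.

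Several of our ingredients are known. That passivity bounds the solutions of the LQG Riccati equations goes back at least to \cite{OJ85}. Our gains come from the Cayley transform iteration for Riccati equations \cite{LS15,MOR16}, which we start at the stored energy. That monotone Riccati iterates are stabilising is a classical idea \cite{BGPK85}. What is new is a performance guarantee that involves no margin, its realisation by copies of the network, and the lower bounds. The first lower bound adapts the moment matching adversaries of information-based complexity \cite{Nem92}, and is related in spirit to the study of design with limited model information \cite{LD10}.

Section~\ref{sec:model} defines the controllers and states the main result, Theorem~\ref{thm:main}. Section~\ref{sec:upper} gives the constructions, and Section~\ref{sec:lower} the lower bounds.

\section{Notation}

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the induced matrix norm, and $\|\cdot\|_{\mathrm F}$ for the Frobenius norm. The semi-definite order is written $\preceq$, and $j=\sqrt{-1}$. Logarithms are natural. A matrix is called stable if its eigenvalues lie in the open left half-plane. For stable $M$, let
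\[
\Gr(M,L)=\int_0^\infty e^{Mt}LL\T e^{M\T t}\,dt,
\]
which is the solution of $M\Gr+\Gr M\T+LL\T=0$. If $MP+PM\T+LL\T\preceq0$ for a symmetric $P$, then $\Gr(M,L)\preceq P$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:point}
\|(sI-M)^{-1}L\|^2\leq\frac{\|\Gr(M,L)\|}{2\operatorname{Re}s},\qquad
\|F(s)\|_{\mathrm F}^2\leq\frac{\|F\|_{H_2}^2}{2\operatorname{Re}s},
\end{equation}
for $\operatorname{Re}s>0$ and any stable, strictly proper transfer function $F$.

\section{Controllers Built from Copies of a Network}\label{sec:model}

\subsection{Preliminaries on RLCT Networks}

RLCT networks correspond exactly to passive and signature symmetric state-space models \cite{Wil72,Hug19}, \cite[Theorem 1]{Pat22}. When there is no direct feedthrough these models are $\tfrac{d}{dt}x=Ax+Bu$, $y=B\T x$, where $A\in\R^{n\times n}$, $B\in\R^{n\times m}$, and
\begin{equation}\label{eq:net}
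A+A\T\preceq0,\qquad \Si A=A\T\Si,\qquad \Si B=-B\Se .
\end{equation}
Here $\Si$ and $\Se$ are diagonal with entries $\pm1$. We call such a model a \emph{network}. LCT networks have $A=-A\T$, while RLT and RCT networks have $A=A\T$. We write $\Net_\nu$ for the class of networks, of any dimensions, with $(A,B)$ stabilisable and
\[
\|A\|+\|B\|^2\leq\nu .
\]
The \emph{bandwidth} $\nu$ limits how fast the network can be, but not how slow.

We study the $H_2$ case of \cite[Problem 2]{Pat22}.

\begin{problem}\label{prob:1}
Given a network, consider the process
\[
\tfrac{d}{dt}x=Ax+B(u+w_1),\qquad y=B\T x+w_2 .
\]
Find a stabilising, proper, linear time-invariant controller $u=-Ky$ that minimises $J=\|T_{zw}\|_{H_2}^2$, where $w=(w_1,w_2)$ and $z=(B\T x,u)$.
\end{problem}

Throughout, we put $W=BB\T$, $A_0=A-W$, and
\[
\Res(P)=PWP-W-A\T P-PA .
\]
The matrix $A_0$ is stable for every network in $\Net_\nu$. Indeed, if $A_0v=\lambda v$ with $v\neq0$ and $\operatorname{Re}\lambda\geq0$, then $2\operatorname{Re}\lambda|v|^2=v^*(A+A\T)v-2|B\T v|^2$. This forces
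\begin{equation}\label{eq:hidden}
\operatorname{Re}\lambda=0,\qquad B\T v=0,\qquad Av=\lambda v=-A\T v,
\end{equation}
which contradicts stabilisability.

For symmetric $P$, let $K_P$ be the observer-based controller
\begin{equation}\label{eq:KP}
\tfrac{d}{dt}\hat x=A\hat x+Bu+SB(y-B\T\hat x),\qquad u=-B\T P\hat x,\qquad S=\Si P\Si .
\end{equation}
Let $X\succeq0$ be the stabilising solution of $\Res(X)=0$. By \eqref{eq:net}, the stabilising solution of the filter Riccati equation is $Y=\Si X\Si$. Hence, by \cite[Theorem 1]{DGKF89}, $K_X$ solves Problem~\ref{prob:1}, and
\begin{equation}\label{eq:Jstar}
J^\star=\tr(WX)+\tr(XWXY).
\end{equation}

\subsection{Rules with $k$ Copies}

We call the static map
\begin{equation}\label{eq:box}
\varphi=A\xi+B\upsilon,\qquad \psi=B\T\xi
\end{equation}
the \emph{box} of the network. It has $n$ internal terminal pairs $(\xi_i,\varphi_i)$ and $m$ external terminal pairs $(\upsilon_i,\psi_i)$. When the capacitor voltages and inductor currents are independent, they can be scaled and used as the state. Then \eqref{eq:box} describes the wires, resistors and transformers that remain after the reactive elements are extracted, so a copy of the box has the physical topology of the network whether or not $A$ is sparse. Otherwise \eqref{eq:box} is the box of an equivalent network.

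A \emph{rule with $k$ copies} consists of four proper linear systems with fixed state-space realisations: $\Theta_{\mathrm{int}}^\pm$ of size $k\times k$, and $\Theta_{\mathrm{ext}}^\pm$ of size $(k+1)\times(k+1)$. To apply it to a network, take $k$ copies $(\xi^l,\upsilon^l,\varphi^l,\psi^l)$ of \eqref{eq:box}. At each internal and each external terminal pair impose, respectively,
\begin{equation}\label{eq:rule}
\begin{aligned}
(\xi^1_i,\dots,\xi^k_i)&=\Theta^\pm_{\mathrm{int}}(s)\,(\varphi^1_i,\dots,\varphi^k_i),\\
(\upsilon^1_i,\dots,\upsilon^k_i,u_i)&=\Theta^\pm_{\mathrm{ext}}(s)\,(\psi^1_i,\dots,\psi^k_i,y_i).
\end{aligned}
\end{equation}
The sign is the corresponding entry of $\Si$ or $\Se$, so that capacitors and inductors may be treated differently. We write $J(\Theta)$ for the cost of the resulting controller, with $J(\Theta)=\infty$ if the closed loop is ill-posed or not internally stable.

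A rule contains no information about the network. Distinct terminal pairs interact only through the copies of the box, so a change to one element of the process is accommodated by making the same change in each copy. The couplings \eqref{eq:rule} need not be passive. Algebraic loops are allowed, as they are in any resistive circuit.

The controller of \cite[Theorem 4]{Pat22} is the rule with one copy given by $\xi=\varphi/s$, $\upsilon=y-2\psi$, $u=-\psi$. To measure what can be done with more copies, define
\[
e(k)=\inf_{\Theta}\ \sup_{\Net_\nu}\ \frac{J(\Theta)-J^\star}{\nu n},
\]
where the infimum is over rules with $k$ copies. This number does not depend on $\nu$. Replacing $(A,B)$ by $(aA,\sqrt aB)$ rescales time and multiplies costs by $a$, and the scalings can be absorbed into $\Theta$.

\begin{theorem}\label{thm:main}
There is an absolute constant $c>0$ such that, for all $k\geq3$,
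\[
\frac ck\leq e(k)\leq\frac{270\,(3+\log k)^2}{k}.
\]
\end{theorem}

The upper bound follows from Theorem~\ref{thm:rlct} with $r=\lfloor(k-3)/4\rfloor$, for which $r+1\geq k/6$ and $r+2\leq k$. The lower bound follows from Theorem~\ref{thm:rules}. Table~\ref{tab:1} shows how the answer depends on the types of element present.

\begin{table}[ht]
\caption{Worst-case excess cost $(J-J^\star)/(\nu n)$ of the best rule.}\label{tab:1}
\begin{tabular}{c|c|c|c}
\hline
Elements & Copies & Excess cost & Source\\\hline
LCT & $1$ & $0$ & \cite{Pat22}\\
RLT, RCT & $4q^2+3$ & $O(q^22^{-q})$ & Theorem~\ref{thm:rct}\\
RLCT & $k$ & $\Omega(1/k)$ and $O(\log^2k/k)$ & Theorem~\ref{thm:main}\\\hline
\end{tabular}
\end{table}

\section{Near-Optimal Control of RLCT Networks}\label{sec:upper}

Without a stability margin, a small error in a gain can destabilise the closed loop. We therefore do not try to approximate $X$ in norm. Instead we call a symmetric matrix $P$ \emph{admissible} if
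\[
0\preceq P\preceq I\qquad\text{and}\qquad\Res(P)\succeq0 .
\]
By passivity, $P=I$ is admissible. The next theorem shows that the performance of an admissible $P$ is governed by the \emph{average} eigenvalue of its residual.

\begin{theorem}\label{thm:res}
Take a network in $\Net_\nu$, an admissible $P$, and $\delta>0$ with $\tr\Res(P)\leq n\delta$. Then $X\preceq P$, the controller $K_P$ is stabilising, and
\[
J(K_P)-J^\star\leq10\,n\delta\,\bigl(3+\log(1+\nu/\delta)\bigr)^2 .
\]
\end{theorem}

\begin{proof}
\emph{Step 1: stability.} We have
\begin{equation}\label{eq:lyapP}
(A-WP)\T P+P(A-WP)+W+PWP=-\Res(P)\preceq0 .
\end{equation}
If $(A-WP)v=\lambda v$ with $\operatorname{Re}\lambda\geq0$, then \eqref{eq:lyapP} gives $B\T v=B\T Pv=0$. So $A_0v=\lambda v$, and $v=0$. Hence $A-WP$ is stable, and so is $A-SW=\Si(A-WP)\T\Si$. These two matrices carry the closed loop poles.

By \eqref{eq:lyapP}, the feedback $u=-B\T Px$ has linear quadratic cost at most $x(0)\T Px(0)$. Therefore $X\preceq P$. In particular $X$, $Y$, $E=P-X$ and $H=S-Y=\Si E\Si$ all lie between $0$ and $I$.

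\emph{Step 2: reduction to two traces.} Drive the closed loop with unit white noise. Stationarity of $\mathbb E\,x\T Px$ and a completion of squares give
\[
J(K_P)=\tr(WP)+\mathbb E|B\T P(x-\hat x)|^2-\mathbb E\,x\T\Res(P)x .
\]
The covariance of $x-\hat x$ is $\Gr(A-SW,[B\;\,SB])$. Conjugating \eqref{eq:lyapP} by $\Si$ shows that this is at most $S$. Hence
\[
J(K_P)\leq\tr(WP)+\tr(PWPS)=V(P,S)+\tr(\Res(P)S),
\]
where $V(P,S)=\tr(WP+WS+A\T PS+PAS)$. Also $J^\star=V(X,Y)$ by \eqref{eq:Jstar}. The function $V$ is affine in each argument, and $W+AS+SA\T\preceq SWS$. So
\[
\begin{aligned}
V(P,S)-V(X,S)&=\tr\bigl(E(W+AS+SA\T)\bigr)\leq\tr(B\T SESB),\\
V(X,S)-V(X,Y)&=\tr\bigl(H(W+A\T X+XA)\bigr)=\tr(B\T XHXB).
\end{aligned}
\]
Since $S=Y+H$ and $HEH\preceq H$, the first of these is at most $2\tr(B\T YEYB)+2\tr(B\T HB)$. By \eqref{eq:net}, $\tr(B\T HB)=\tr(B\T EB)$ and $\tr(B\T XHXB)=\tr(B\T YEYB)$. We conclude that
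\begin{equation}\label{eq:two}
J(K_P)-J^\star\leq n\delta+2\tr(B\T EB)+3\tr(B\T YEYB).
\end{equation}

\emph{Step 3: Gramian bounds.} Let $A_c=A-WX$. The equation $\Res(X)=0$ can be rewritten in either of the forms
\begin{align}
A_0\T(I-X)+(I-X)A_0+(I-X)W(I-X)&=A+A\T,\label{eq:minus}\\
A_c\T(I+X)+(I+X)A_c+(I+X)W(I+X)&=A+A\T.\label{eq:plus}
\end{align}
From \eqref{eq:minus} and its conjugate by $\Si$, both $\Gr(A_0\T,(I-X)B)$ and $\Gr(A_0,(I-Y)B)$ are at most $I$. From $A_0+A_0\T\preceq-2W$ we get $\Gr(A_0,B)\preceq I/2$. The triangle inequality then gives
\[
\Gr(A_0,YB)\preceq(1+1/\sqrt2)^2I\preceq3I .
\]
Multiplying \eqref{eq:plus} on both sides by $(I+X)^{-1}$ gives
\begin{equation}\label{eq:Gc}
\Gr(A_c,B)\preceq(I+X)^{-1}\preceq I .
\end{equation}

We also need a Gramian for the pair $(A_c,YB)$, and this is where the logarithm enters. Put
\[
Z(s)=B\T(I-X)(sI-A_0)^{-1}YB .
\]
The derivative $Z'(s)$ is minus the product of $B\T(I-X)(sI-A_0)^{-1}$ and $(sI-A_0)^{-1}YB$. By \eqref{eq:point}, $\|Z'(s)\|\leq1/\operatorname{Re}s$ in the right half-plane. There we also have $\|(sI-A_0)^{-1}\|\leq1/\operatorname{Re}s$, and so $\|Z(s+\nu)\|\leq\|B\|^2/\nu\leq1$. Integrating from $s$ to $s+\nu$ shows that
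\[
\|Z(s)\|\leq1+\log(1+\nu/\delta)\qquad\text{when }\operatorname{Re}s=\delta .
\]
Since $A_c-A_0=W(I-X)$, the resolvent identity gives
\[
(sI-A_c)^{-1}YB=(sI-A_0)^{-1}YB+(sI-A_c)^{-1}B\,Z(s).
\]
Multiply on the left by any unit row vector, and take $L_2$ norms on the line $\operatorname{Re}s=\delta$. By Parseval's theorem, the two terms on the right contribute at most $\sqrt3$ and $1+\log(1+\nu/\delta)$. Thus
\begin{equation}\label{eq:Gd}
\Gr(A_c-\delta I,YB)\preceq\ell^2I,\qquad\ell=3+\log(1+\nu/\delta).
\end{equation}

\emph{Step 4: conclusion.} Expanding $\Res(X+E)$ gives
\begin{equation}\label{eq:E}
\Res(P)=EWE-A_c\T E-EA_c .
\end{equation}
Using the Lyapunov equations of the Gramians in \eqref{eq:Gc} and \eqref{eq:Gd}, we obtain
\[
\begin{aligned}
\tr(B\T EB)&=\tr\bigl(\Gr(A_c,B)(\Res(P)-EWE)\bigr)\leq n\delta,\\
\tr(B\T YEYB)&=\tr\bigl(\Gr(A_c-\delta I,YB)(\Res(P)-EWE+2\delta E)\bigr)\leq3n\delta\ell^2 .
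\end{aligned}
\]
The right-hand side of \eqref{eq:two} is therefore at most $n\delta(3+9\ell^2)\leq10n\delta\ell^2$.
\end{proof}

\subsection{RLCT Networks}

We now need admissible matrices that can be implemented with copies of the box. Fix step sizes $h_1,\dots,h_r>0$, and consider the midpoint discretisation
\begin{equation}\label{eq:mid}
x_i-x_{i-1}=h_i(A\bar x_i+Bu_i),\qquad \bar x_i=\tfrac12(x_i+x_{i-1}),\qquad i=1,\dots,r .
\end{equation}
For the rest of this section, subscripts on vectors count steps. Since $I-h_iA/2$ is invertible, the states are determined by $x_0$ and the inputs. Define the symmetric matrix $X_r$ by
\begin{equation}\label{eq:Xr}
x_0\T X_rx_0=\min_{u_1,\dots,u_r}\Bigl\{|x_r|^2+\sum_{i=1}^rh_i\bigl(|B\T\bar x_i|^2+|u_i|^2\bigr)\Bigr\}.
\end{equation}
The terminal cost is twice the stored energy, and $X_0=I$.

\begin{theorem}\label{thm:rlct}
Let $r\geq0$.
\begin{enumerate}
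\item For any step sizes, there is a rule with $4r+3$ copies that implements $K_{X_r}$ on every network in $\Net_\nu$. The matrix $X_r$ is always admissible.
\item If $h_1=\dots=h_r=1/\nu$, then for every network in $\Net_\nu$,
\[
J(K_{X_r})-J^\star\leq45\,\nu n\,\frac{(3+\log(r+2))^2}{r+1}.
\]
\end{enumerate}
\end{theorem}

We discuss the result first, and prove it at the end of the subsection.

\begin{remark}
The controller has only $n$ states, because all but one of the copies are static. For an LCT network $X=I$. Then $X\preceq X_r\preceq I$ forces $X_r=I$, and we recover the optimal controller of \cite{Pat22} for every $r$.
\end{remark}

\begin{remark}\label{rem:rel}
The theorem also bounds the relative error. Suppose $B\neq0$, and let $b=\tr W/(\nu m)$ be the mean coupling strength of the driving points, relative to the bandwidth. Multiplying $\Res(X)=0$ by $W$ and taking traces gives
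\[
\frac{(\tr W)^2}{m}\leq\tr W^2=\tr\bigl(B\T X(WX-2A)B\bigr)\leq2\nu\,(\tr WX)^{1/2}(\tr W)^{1/2}.
\]
So $J^\star\geq\tr WX\geq\nu mb^3/4$, and
\begin{equation}\label{eq:rel}
\frac{J(K_{X_r})}{J^\star}\leq1+\frac{180\,n}{mb^3}\cdot\frac{(3+\log(r+2))^2}{r+1}.
\end{equation}
The size of the network enters only through the number of states per driving point.
\end{remark}

\begin{remark}\label{rem:hidden}
If $(A,B)$ is not stabilisable, the vectors in \eqref{eq:hidden} span a subspace that is invariant under $A$, $A\T$ and $\Si$, and is orthogonal to the range of $B$. Both the process and $K_{X_r}$ split along this subspace, and the complementary part is stabilisable. The bounds on $T_{zw}$ therefore still hold. The hidden modes stay undamped, but are never excited.
\end{remark}

\begin{example}
The power system in \cite[Example 2]{Pat22} is assumed to have no damping. With damping restored, the linearised swing equations are
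\[
M\tfrac{d}{dt}\omega=-D\omega-E_1p,\qquad\tfrac{d}{dt}p=\Lambda(E_1\T\omega+E_2\T u),\qquad y=E_2p .
\]
Here $\omega$ holds the machine frequencies, $u$ the inverter frequencies, and $p$ the line flows. The matrices $M\succ0$, $D\succeq0$ and $\Lambda\succ0$ are diagonal, and $E_1$ and $E_2$ are the machine and inverter rows of the incidence matrix of a connected grid. With $x=(M^{1/2}\omega,\Lambda^{-1/2}p)$, the model satisfies \eqref{eq:net}.

Suppose that the bus degrees and the entries of $M^{-1}$, $D$, $\Lambda$ and $\Lambda^{-1}$ are bounded above, and that at least a fixed fraction of the buses are inverters. Then $\nu$, $1/b$ and $n/m$ are bounded. By \eqref{eq:rel}, a number of copies that is independent of the size of the grid gives a cost within a factor $1+\varepsilon$ of the optimum. Circulating flows are covered by Remark~\ref{rem:hidden}. No assumption is needed on where the inverters are placed, and the damping may be uneven or zero.
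\end{example}

\begin{proof}[Proof of Theorem~\ref{thm:rlct}]
\emph{Step 1: optimality conditions.} Given a solution $(x,u)$ of \eqref{eq:mid}, define $\lambda_r,\dots,\lambda_0$ by
\begin{equation}\label{eq:adj}
\lambda_r=x_r,\qquad\lambda_{i-1}-\lambda_i=h_i(A\T\bar\lambda_i+W\bar x_i),\qquad\bar\lambda_i=\tfrac12(\lambda_i+\lambda_{i-1}).
\end{equation}
For any solution $(x',u')$ of \eqref{eq:mid}, summing the increments of $\lambda_i\T x_i'$ gives
\[
x_r\T x_r'+\sum_ih_i(\bar x_i\T W\bar x_i'+u_i\T u_i')=\lambda_0\T x_0'+\sum_ih_i(u_i+B\T\bar\lambda_i)\T u_i' .
\]
The left-hand side is the bilinear form of the cost in \eqref{eq:Xr}, which is strictly convex in the inputs. Hence for each $x_0$, equations \eqref{eq:mid}, \eqref{eq:adj} and
\begin{equation}\label{eq:opt}
u_i=-B\T\bar\lambda_i
\end{equation}
have exactly one solution. It is the minimiser, and it has $\lambda_0=X_rx_0$.

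\emph{Step 2: the rule.} Use two copies of the box for each step. Give the first the inputs $(\xi,\upsilon)=(\bar x_i,u_i)$, and call its outputs $(\varphi,\psi)$. Give the second the inputs $(\Si\bar\lambda_i,-\Se\psi)$, and call its outputs $(\tilde\varphi,\tilde\psi)$. By reciprocity \eqref{eq:net}, the equations of step $i$ become
\[
x_i-x_{i-1}=h_i\varphi,\qquad\lambda_{i-1}-\lambda_i=h_i\Si\tilde\varphi,\qquad u_i=\Se\tilde\psi .
\]
Together with $\lambda_r=x_r$, these express $\lambda_0$ and every box input as a linear combination of $x_0$ and the box outputs. Each combination involves a single terminal pair, and its coefficients depend only on the step sizes and the sign of that pair. So $2r$ copies implement the map $x_0\mapsto X_rx_0$, and the interconnection is well-posed by Step 1.

The controller \eqref{eq:KP} needs one such chain for $P=X_r$, and one for $S=\Si X_r\Si$. It needs three further copies, with inputs $(\hat x,u)$, $(0,y-B\T\hat x)$ and $(X_r\hat x,0)$. Finally, one integrator at each internal terminal pair produces $\hat x$. This is a well-posed rule with $4r+3$ copies.

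\emph{Step 3: admissibility.} For any symmetric $P$, solutions of \eqref{eq:mid} satisfy
\begin{equation}\label{eq:square}
\begin{split}
x_i\T Px_i-x_{i-1}\T Px_{i-1}&+h_i\bigl(|B\T\bar x_i|^2+|u_i|^2\bigr)\\
&=h_i\bigl(|u_i+B\T P\bar x_i|^2-\bar x_i\T\Res(P)\bar x_i\bigr).
\end{split}
\end{equation}
If $P$ is admissible then $A-WP$ is stable, so the choice $u_i=-B\T P\bar x_i$ is always possible. It gives
\begin{equation}\label{eq:fb}
x_{i-1}=\bigl(I-\tfrac12h_i(A-WP)\bigr)\bar x_i .
\end{equation}
Making this choice with $P=I$ and summing \eqref{eq:square} shows that $0\preceq X_r\preceq I$.

Now consider the quadratic form $\mathcal H(x,\lambda)=x\T Wx+2\lambda\T Ax-\lambda\T W\lambda$. Along the minimiser, its increment in step $i$ is
\[
2(W\bar x_i+A\T\bar\lambda_i)\T(x_i-x_{i-1})+2(A\bar x_i-W\bar\lambda_i)\T(\lambda_i-\lambda_{i-1}),
\]
which vanishes by \eqref{eq:mid}, \eqref{eq:adj} and \eqref{eq:opt}. Therefore
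\[
x_0\T\Res(X_r)x_0=-\mathcal H(x_0,\lambda_0)=-\mathcal H(x_r,x_r)=-x_r\T(A+A\T)x_r\geq0 .
\]
This proves (1).

\emph{Step 4: the residual.} Let all steps equal $h=1/\nu$, and put $D_i=X_i-X_{i+1}$. By dynamic programming, $X_{i+1}$ is the value of the one-step problem with terminal weight $X_i$. Using the input $u=-B\T X_i\bar x$ in that problem, \eqref{eq:square} and \eqref{eq:fb} give
\begin{equation}\label{eq:RD}
0\preceq h\Res(X_i)\preceq L_i\T D_iL_i,\qquad L_i=I-\tfrac12h(A-WX_i).
\end{equation}
The matrix $L_i$ is invertible and $\|L_i\|\leq3/2$. In particular $D_i\succeq0$.

For $0\leq i\leq r$, the matrices $X_r$ and $X_{r+1}$ are the values of the $(r-i)$-step problems with terminal weights $X_i$ and $X_{i+1}$. Let $\Psi$ map the initial state to the final state along minimisers of the second problem. Using those minimisers in the first problem shows that $D_r\preceq\Psi\T D_i\Psi$.

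By passivity, each step increases $|x|^2$ by at most $2h\,\bar x\T Bu\leq h(|B\T\bar x|^2+|u|^2)$. The total of these running costs is at most $x_0\T X_{r+1}x_0\leq|x_0|^2$. So $\|\Psi\|^2\leq2$, and $\tr D_r\leq2\tr D_i$. Since $\sum_{i=0}^r\tr D_i=\tr(I-X_{r+1})\leq n$, we get $\tr D_r\leq2n/(r+1)$. By \eqref{eq:RD},
\[
\tr\Res(X_r)\leq\frac{9\nu n}{2(r+1)} .
\]
Theorem~\ref{thm:res} with $\delta=9\nu/(2(r+1))$ now gives (2).
\end{proof}

\subsection{RLT/RCT Networks}

With only one type of reactive element, the optimal closed loop poles are real. Far fewer copies are then needed if the step sizes are spaced geometrically, as in Newman's rational approximation of the absolute value \cite{New64}.

\begin{theorem}\label{thm:rct}
Let $q\geq1$ and $r=q^2$, and use each of the step sizes $2/\nu,4/\nu,\dots,2^q/\nu$ exactly $q$ times. Then for every network in $\Net_\nu$ with $A=A\T$,
\[
J(K_{X_r})-J^\star\leq60\,\nu n\,(3+q)^2\,2^{-q}.
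\]
\end{theorem}

\begin{proof}
Since $\Res(X)=0$ and $A=A\T$, the matrix
\[
(I+X^2)A_c=A-WX-XW-XAX
\]
is symmetric. So $A_c$ is similar to a symmetric matrix through $(I+X^2)^{1/2}$, which has condition number at most $\sqrt2$. Its eigenvalues lie in $[-\nu,0)$. Put
\[
\Phi=\prod_{i=1}^r\bigl(I+\tfrac12h_iA_c\bigr)\bigl(I-\tfrac12h_iA_c\bigr)^{-1}.
\]
At an eigenvalue $-a$, every factor has modulus at most $1$. If $a\geq\nu2^{-q}$, then at least $q$ of the steps have $1\leq h_ia\leq2$, and their factors have modulus at most $1/3$. Hence $\|\Phi A_c\|\leq\sqrt2\,\nu2^{-q}$.

Let $E=X_r-X$. Use the inputs $u_i=-B\T X\bar x_i$ in \eqref{eq:Xr}, and sum \eqref{eq:square} with $P=X$. This gives $E\preceq\Phi\T(I-X)\Phi$. So $E^2\preceq E\preceq\Phi\T\Phi$, and $\|EA_c\|\leq\|\Phi A_c\|$. Moreover
\[
\tr(EWE)\leq\tr(EW)=-2\tr\bigl(EA_c\Gr(A_c,B)\bigr).
\]
By \eqref{eq:E} and \eqref{eq:Gc}, $\tr\Res(X_r)\leq4n\|EA_c\|\leq6\nu n2^{-q}$. Now apply Theorem~\ref{thm:res} with $\delta=6\nu2^{-q}$.
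\end{proof}

\section{Lower Bounds for Networks with One Resistor}\label{sec:lower}

Both lower bounds compare a controller with the optimal one at a single real frequency. Let $G(s)=B\T(sI-A)^{-1}B$. For a stabilising $K$, let $Q=K(I+GK)^{-1}$ be the transfer function from $w_2$ to $-u$, and write $Q^\star$ for the optimal one. By the Youla parametrisation \cite[Chapter 12]{ZDG96}, the achievable $T_{zw}$ in $H_2$ form an affine set. So $J-J^\star=\|T_{zw}-T_{zw}^\star\|_{H_2}^2$ whenever $J$ is finite, and \eqref{eq:point} gives
\begin{equation}\label{eq:low}
J-J^\star\geq2s_0\,\|Q(s_0)-Q^\star(s_0)\|_{\mathrm F}^2\qquad\text{for all }s_0>0 .
\end{equation}
From \eqref{eq:KP},
\[
Q^\star(s)=B\T X(sI-A_c)^{-1}YB\,\bigl(I-B\T(sI-A+YW)^{-1}YB\bigr).
\]
For $s_0\geq2\nu$, both $s_0(s_0I-A_c)^{-1}$ and the last factor are within $\nu/(s_0-\nu)\leq2\nu/s_0\leq1$ of the identity. Therefore
\begin{equation}\label{eq:markov}
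\|s_0Q^\star(s_0)-B\T XYB\|\leq6\nu\|B\|^2/s_0 .
\end{equation}
We will also use the following consequence of \eqref{eq:minus}. If $A+A\T=-2\gamma\gamma\T$ for a vector $\gamma$, then
\begin{equation}\label{eq:absorb}
I-X\succeq2\,\Gr(A_0\T,\gamma).
\end{equation}

Our networks consist of two banks of resonators that share a resistor. For an integer $N$, let $\omega_i=(i-\tfrac12)/N$ for $i=1,\dots,N$, and set
\[
\Omega=\bigoplus_{i=1}^N\begin{bmatrix}0&\omega_i\\-\omega_i&0\end{bmatrix}.
\]
Given $\sigma\in[-1,1]^N$ with $\sum_i\sigma_i=0$, put $\mu_i^\pm=(1\pm\sigma_i/2)/N$. Let $g_\pm\in\R^{2N}$ be the unit vectors whose $i$th blocks are $(\sqrt{\mu_i^\pm},0)$. Define
\begin{equation}\label{eq:family}
A_\sigma=\diag(\Omega,\Omega)-\gamma\gamma\T,\qquad
\gamma=\frac1{\sqrt2}\begin{bmatrix}g_+\\-g_-\end{bmatrix},\qquad
B_\sigma=\frac1{\sqrt2}\begin{bmatrix}g_+\\g_-\end{bmatrix}.
\end{equation}
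Then $n=4N$, and \eqref{eq:net} holds with $\Si=\diag(1,-1,\dots,1,-1)$ and $\Se=-1$. We write
\[
f_\pm(s)=g_\pm\T(sI-\Omega)^{-1}g_\pm=\sum_{i=1}^N\frac{\mu_i^\pm}{2}\Bigl(\frac1{s-j\omega_i}+\frac1{s+j\omega_i}\Bigr).
\]
When $\sigma=0$ we drop the signs from $g_\pm$ and $f_\pm$. In that case, passing to the normalised sum and difference of the two banks turns the state matrix into
\begin{equation}\label{eq:sumdiff}
\diag(\Omega,\ \Omega-gg\T).
\end{equation}

\subsection{Rules}

At a given frequency, $k$ copies can reveal only $O(k)$ moments of a bank of resonators. We show that this is too few to tell whether the resistor absorbs a fixed fraction of the energy supplied at the driving point, or none of it.

\begin{theorem}\label{thm:rules}
There is an absolute constant $c_0>0$ with the following property. For every $k\geq1$ and every rule $\Theta$ with $k$ copies, there is a network in $\Net_3$ with one driving point, one resistor and $n=32k+40$ states for which $J(\Theta)-J^\star\geq c_0$.
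\end{theorem}

\begin{remark}
These networks have $m=1$, $b=1/3$ and $J^\star\leq2$. So for rules to achieve a sufficiently small relative error, the number of copies must grow at least linearly with $n/m$. This matches \eqref{eq:rel} up to logarithms.
\end{remark}

\begin{proof}
We use the networks $(A_\sigma,B_\sigma)$. For these, the matrix $A-W$ equals $\diag(\Omega-g_+g_+\T,\ \Omega-g_-g_-\T)$. It is stable because both pairs $(\Omega,g_\pm)$ are controllable, so the networks lie in $\Net_3$.

\emph{Step 1: the optimal controllers differ.} If $\sigma=0$, then in the coordinates \eqref{eq:sumdiff} we have $B=(g,0)$ and $X=Y=\diag(I,0)$. Hence $B\T XYB=1$.

Suppose instead that $|\sigma_i|=1$ for at least $N/2$ indices. We claim that $|B\T XYB|\leq1-c_1$ for an absolute constant $c_1>0$. By \eqref{eq:absorb},
\begin{equation}\label{eq:trans}
1-B\T XB\geq2\,\|\gamma\T(sI-A+W)^{-1}B\|_{H_2}^2=\frac12\Bigl\|\frac{f_+-f_-}{(1+f_+)(1+f_-)}\Bigr\|_{H_2}^2 .
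\end{equation}
The function $\Delta(\omega)=j(f_+-f_-)(j\omega)$ is real. Its poles lie among the points $\pm\omega_i$, which have spacing $1/N$, and its residues are $\sigma_i/(2N)$. Let $\omega'$ be one of the at least $N$ poles with $|\sigma_i|=1$. For $0<t\leq1/4$,
\[
|\Delta(\omega'+t/N)-\Delta(\omega'-t/N)|\geq\frac1t-\sum_{d=1}^\infty\frac{2t}{d^2-t^2}=\pi\cot\pi t\geq\pi .
\]
So $|\Delta|\geq1$ at one of the two points $\omega'\pm t/N$. It follows that $|\Delta|\geq1$ on a set of measure at least $1/4$.

Boole's identity \cite{Loo46} states that if the $m_l$ are positive and sum to one, then $\{\omega\in\R:|\sum_lm_l/(\omega-t_l)|>M\}$ has measure $2/M$, for any real $t_l$. Taking $M=32$, we have $|f_+(j\omega)|\leq32$ and $|f_-(j\omega)|\leq32$ outside a set of measure at most $1/8$. The quotient in \eqref{eq:trans} thus has modulus at least $33^{-2}$ on a set of measure at least $1/8$. So $B\T XB\leq1-2c_1$ for an absolute $c_1>0$, and
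\[
|B\T XYB|\leq|XB|\leq(B\T XB)^{1/2}\leq1-c_1 .
\]

\emph{Step 2: the rule cannot tell them apart.} Fix $s_0\in[72/c_1,\,72/c_1+1]$ that is not an eigenvalue of any of the realisations in $\Theta$. The process is itself a copy of the box with $\xi=\varphi/s$, so the closed loop contains $\kappa=k+1$ copies. Put $N=8\kappa+2$, so that $n=32k+40$.

Consider the linear equations of the closed loop at $s=s_0$, with $w_1=0$ and $w_2=1$. If $J(\Theta)$ is finite, they have a unique solution, and it has $u=-Q(s_0)$. In copy $l$, the bank $\pm$ interacts with everything else only through the scalars
\[
a_\pm^l=(\upsilon^l\mp\gamma\T\xi^l)/\sqrt2\qquad\text{and}\qquad p_\pm^l=g_\pm\T\xi_\pm^l .
\]
Indeed $\varphi^l_\pm=\Omega\xi^l_\pm+g_\pm a_\pm^l$, while $\gamma\T\xi^l=(p_+^l-p_-^l)/\sqrt2$ and $\psi^l=(p_+^l+p_-^l)/\sqrt2$.

Let $\zeta_{\pm,i}\in\R^{2\kappa}$ collect the entries of $\xi$ that belong to resonator $i$ of bank $\pm$, over all the copies. By \eqref{eq:rule},
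\[
(I-\omega_iT)\,\zeta_{\pm,i}=\sqrt{\mu_i^\pm}\;Ua_\pm ,
\]
where the real matrices $T$ and $U$ depend only on $\Theta$ and $s_0$. The polynomial $d(\omega)=\det(I-\omega T)$ has degree at most $2\kappa$, and $d(0)=1$. If $d(\omega_i)\neq0$, we can eliminate $\zeta_{\pm,i}$. By Cramer's rule, its contribution to $p_\pm$ is
\[
\mu_i^\pm\,\frac{\Pi(\omega_i)}{d(\omega_i)}\,a_\pm ,
\]
where $\Pi$ is a matrix polynomial of degree less than $2\kappa$ that does not depend on $i$ or $\sigma$. Now require that $\sum_i\sigma_i=0$, that $\sigma_i=0$ whenever $d(\omega_i)=0$, and that
\[
\sum_{i:\,d(\omega_i)\neq0}\frac{\sigma_i\,\omega_i^{\,l}}{d(\omega_i)}=0\qquad\text{for }l=0,\dots,2\kappa-1 .
\]
The equations that remain after the elimination are then the same as for $\sigma=0$. Hence $Q(s_0)$ is the same for the two networks, provided that both costs are finite. If either cost is infinite there is nothing to prove.

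We have imposed at most $4\kappa+1=N/2$ homogeneous linear conditions on $\sigma\in[-1,1]^N$. Choose $\sigma$ to be a vertex of the resulting polytope. Then $|\sigma_i|=1$ for at least $N/2$ indices, so Step 1 applies. By \eqref{eq:markov}, the two values of $s_0Q^\star(s_0)$ differ by at least $c_1-36/s_0\geq c_1/2$. One of the two networks therefore has $|Q(s_0)-Q^\star(s_0)|\geq c_1/(4s_0)$. For that network, \eqref{eq:low} gives $J(\Theta)-J^\star\geq c_1^2/(8s_0)$.
\end{proof}

\subsection{Arbitrary Distributed Controllers}

One might suspect that the difficulty lies only in using the same rule for every network. The last theorem shows that a polynomial rate is forced by the topology alone.

\begin{theorem}\label{thm:any}
There is an absolute constant $c_2>0$ with the following property. For every $k\geq0$ there is a network in $\Net_3$, made of two lossless halves coupled through one resistor, such that
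\[
J(K)-J^\star\geq\frac{c_2\,n}{(k+1)^2}
\]
for every stabilising controller $K$ in Problem~\ref{prob:1} whose block $K_{21}$ has normal rank at most $k$. Here $K_{21}$ maps the measurements in the first half to the inputs in the second.
\end{theorem}

\begin{remark}
The rank condition holds whenever the first half of the controller sends at most $k$ scalar signals to the second. The two halves may have any order, and may be designed with full knowledge of the process. This covers $k$ copies of the box with an individually optimised coupling at every terminal pair. Moreover, $B$ is a multiple of the identity in the proof. Applying the Lanczos process to $(\Omega,g)$ in each half, and rotating the driving points accordingly, turns the example into a ladder with tridiagonal $A$.
\end{remark}

\begin{proof}
Let $N=1600(k+1)$. Take $A$ from \eqref{eq:family} with $\sigma=0$, and take $B=I/\sqrt N$, so that $\Se=-\Si$. This network lies in $\Net_3$. In the coordinates \eqref{eq:sumdiff} the first block is lossless, so $X=\diag(I,X_{\mathrm d})$ and $Y=\diag(I,Y_{\mathrm d})$. In the original coordinates, the off-diagonal block of $XY$ is therefore the $2N\times2N$ matrix
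\[
M=\tfrac12(I-X_{\mathrm d}Y_{\mathrm d}).
\]

\emph{Step 1: $M$ has many large singular values.} Put $z=1/N+j\omega$. Since $\Omega$ is skew-symmetric, $|g\T(zI-\Omega)^{-1}|^2=N\operatorname{Re}f(z)$. So \eqref{eq:absorb} gives
\[
\tr(I-X_{\mathrm d})\geq\frac1\pi\int_{\R}|g\T(zI-\Omega+gg\T)^{-1}|^2\,d\omega=\frac N\pi\int_{\R}\frac{\operatorname{Re}f(z)}{|1+f(z)|^2}\,d\omega .
\]
Now $2f(z)$ is the midpoint sum, with unit cells, for the integral of $(1+jt)^{-1}$ over $[N(\omega-1),N(\omega+1)]$. Let $|\omega|\leq1/2$. One midpoint has $|t|\leq1/2$, so $\operatorname{Re}f(z)\geq2/5$. The integral has modulus at most $\pi+\log3$, and the sum differs from it by at most the total variation $\pi$ of the integrand. So $|f(z)|\leq4$, and
\[
\tr(I-X_{\mathrm d})\geq\frac{2N}{125\pi}\geq\frac N{200}.
\]
Since $\tr(X_{\mathrm d}Y_{\mathrm d})\leq\tr X_{\mathrm d}$, the singular values of $M$ sum to at least $\tr M\geq N/400$. Each is at most $1$, and those below $1/1600$ sum to at most $N/800$. So at least $N/800=2(k+1)$ of them are at least $1/1600$.

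Take $s_0=57600$. By \eqref{eq:markov}, $\|Ns_0Q^\star_{21}(s_0)-M\|\leq1/3200$. Thus $Q_{21}^\star(s_0)$ has at least $2(k+1)$ singular values that are at least $1/(3200Ns_0)$.

\emph{Step 2: $Q_{21}$ has small rank.} The transfer function $Q$ is the upper right block of the inverse of
\[
\begin{bmatrix}I&-K\\G&I\end{bmatrix}.
\]
The block $G_{21}$ has normal rank at most one, because $A_{21}$ has rank one. Setting $G_{21}$ and $K_{21}$ to zero leaves the displayed matrix invertible, since $G$ is strictly proper. It changes that matrix, and hence its inverse, by a matrix of normal rank at most $k+1$. It also makes $Q$ block upper triangular. Therefore $Q_{21}(s_0)$ has rank at most $k+1$.

By \eqref{eq:low} and the Eckart--Young theorem,
\[
J(K)-J^\star\geq\frac{2s_0(k+1)}{(3200Ns_0)^2}.
\]
Since $n=4N=6400(k+1)$, this is an absolute constant times $n/(k+1)^2$.
\end{proof}

\section{Conclusions}

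For the $H_2$ problem of \cite{Pat22}, and stabilisable RLCT networks with no direct feedthrough, we have shown that:
\begin{enumerate}
\item a fixed interconnection of $k$ copies of the network is stabilising, and has excess cost $O(\log^2k/k)$ per state and unit of bandwidth, with no assumption on size, topology or stability margin;
\item this rate is the best possible for such rules up to the logarithms, and it becomes root-exponential for RLT and RCT networks;
\item one resistor is enough to force a loss of order $1/k^2$ on every linear time-invariant controller that passes only $k$ signals across it.
\end{enumerate}
We do not know whether the logarithms can be removed, or whether network-dependent designs can attain the rate $1/k^2$. The corresponding $H_\infty$ question is not addressed here.

\begin{thebibliography}{99}

\bibitem{BPD02} B.~Bamieh, F.~Paganini and M.~A. Dahleh, \emph{Distributed control of spatially invariant systems}, IEEE Trans. Automat. Control \textbf{47} (2002).

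\bibitem{BGPK85} R.~R. Bitmead, M.~R. Gevers, I.~R. Petersen and R.~J. Kaye, \emph{Monotonicity and stabilizability properties of solutions of the Riccati difference equation}, Systems Control Lett. \textbf{5} (1985).

\bibitem{DGKF89} J.~C. Doyle, K.~Glover, P.~P. Khargonekar and B.~A. Francis, \emph{State-space solutions to standard $H_2$ and $H_\infty$ control problems}, IEEE Trans. Automat. Control \textbf{34} (1989).

\bibitem{Hug19} T.~H. Hughes, \emph{On reciprocal systems and controllability}, Automatica \textbf{101} (2019).

\bibitem{LCD04} C.~Langbort, R.~S. Chandra and R.~D'Andrea, \emph{Distributed control design for systems interconnected over an arbitrary graph}, IEEE Trans. Automat. Control \textbf{49} (2004).

\bibitem{LD10} C.~Langbort and J.-C. Delvenne, \emph{Distributed design methods for linear quadratic control and their limitations}, IEEE Trans. Automat. Control \textbf{55} (2010).

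\bibitem{LS15} Y.~Lin and V.~Simoncini, \emph{A new subspace iteration method for the algebraic Riccati equation}, Numer. Linear Algebra Appl. \textbf{22} (2015).

\bibitem{Loo46} L.~H. Loomis, \emph{A note on the Hilbert transform}, Bull. Amer. Math. Soc. \textbf{52} (1946).

\bibitem{MS24} S.~Massei and L.~Saluzzi, \emph{On the data-sparsity of the solution of Riccati equations with applications to feedback control}, arXiv:2408.16569 (2024).

\bibitem{MOR16} A.~Massoudi, M.~R. Opmeer and T.~Reis, \emph{Analysis of an iteration method for the algebraic Riccati equation}, SIAM J. Matrix Anal. Appl. \textbf{37} (2016).

\bibitem{Nem92} A.~S. Nemirovsky, \emph{Information-based complexity of linear operator equations}, J. Complexity \textbf{8} (1992).

\bibitem{New64} D.~J. Newman, \emph{Rational approximation to $|x|$}, Michigan Math. J. \textbf{11} (1964).

\bibitem{OJ85} P.~C. Opdenacker and E.~A. Jonckheere, \emph{LQG balancing and reduced LQG compensation of symmetric passive systems}, Internat. J. Control \textbf{41} (1985).

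\bibitem{Pat22} R.~Pates, \emph{Passive and reciprocal networks: From simple models to simple optimal controllers}, arXiv:2201.12228 (2022).

\bibitem{SLQWA23} S.~Shin, Y.~Lin, G.~Qu, A.~Wierman and M.~Anitescu, \emph{Near-optimal distributed linear-quadratic regulator for networked systems}, SIAM J. Control Optim. \textbf{61} (2023); arXiv:2204.05551.

\bibitem{Wil72} J.~C. Willems, \emph{Dissipative dynamical systems, Part II: Linear systems with quadratic supply rates}, Arch. Rational Mech. Anal. \textbf{45} (1972).

\bibitem{ZM26} C.~Zhou and J.~Matias, \emph{Spatiotemporal response decay for near-optimal distributed LQR via system level synthesis}, arXiv:2610.11699 (2026).

\bibitem{ZDG96} K.~Zhou, J.~C. Doyle and K.~Glover, \emph{Robust and Optimal Control}, Prentice Hall, 1996.

\end{thebibliography}

\end{document}
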